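# The bankroll needed to bet on a multi-armed bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kelly bettor who faces $K$ unknown slot machines can explore them with arbitrarily small stakes. How much money is needed if the house imposes a minimum bet? Without shorting, the bankroll must grow at least linearly in $K$. We show that with shorting it grows like $\sqrt K$. A simple index rule, which does not know the best edge $\theta^*$, goes bankrupt from a bankroll $B$ with probability at most $\exp(-z+5\sqrt z)$, where $z=\theta^*B/\sqrt K$. We then find the exact limit of the minimax probability of bankruptcy as $K\to\infty$. This gives the sharp constant in front of $\sqrt K$ at every level of risk, and it shows that the $\sqrt z$ term cannot be removed. The Kelly growth rate can be recovered at an arbitrarily small additional risk.

## 1 Introduction

Consider a machine that pays even money and wins with probability $p$. A gambler who stakes the fraction $2p-1$ of her wealth grows it at the best possible rate and never goes bankrupt [Kelly, 1956]. Ehlert [2017] carries this over to $K$ arms with unknown probabilities, and allows the gambler to *short* an arm, that is, to bet that it will lose. His Kelly-UCB algorithm pulls an arm that looks fair by staking a negligible amount on it. A table minimum takes this option away. Every observation then puts a chip at risk, and the gambler may run out of chips before she finds a good arm. We ask how many chips she needs.

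Arm $i$ has independent payoffs $X=\pm1$ with $P(X=1)=p_i\in(0,1)$. Write $\theta_i=2p_i-1$, call $|\theta_i|$ the *edge* of the arm, and let $\theta^*=\max_i|\theta_i|$. Our initial wealth $W_0=B$ is a positive integer. In round $t$ we choose, possibly at random, an arm and a real stake $w$ with $1\le |w|\le W_{t-1}$. We see that arm's payoff $X$, and our wealth changes by $wX$. We are bankrupt at time $\tau=\min\{t:W_t<1\}$. For $0<\theta<1$ define

$$\rho_K(B,\theta)=\inf_{\text{strategies}}\ \sup_{\theta^*\ge\theta}P(\tau<\infty),\qquad B_K(\theta,\delta)=\min\{B:\rho_K(B,\theta)\le\delta\}.$$

Throughout, $\eta=\operatorname{artanh}\theta$ and $\psi=\log\cosh\eta$. For small edges, $\eta\approx\theta$ and $\psi\approx\theta^2/2$.

Theorems 3.1 and 3.2 show that for all $K$, $\theta$ and $\delta\in(0,1)$, with $L=\log(1/\delta)$,

$$\frac{\sqrt K}{\eta}\,L\ \le\ B_K(\theta,\delta)\ \le\ \Big\lceil \frac{\sqrt K}{\theta}\big(\sqrt L+5\big)^2\Big\rceil. \tag{1.1}$$

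Our main result, Theorem 4.1, identifies the limit exactly. If $B/\sqrt K\to b$, then

$$\rho_K(B,\theta)\to \mathbb E\,\beta(b^2/Z^2). \tag{1.2}$$

Here $Z$ is standard normal, and $\beta(u)$ is the least probability of ever abandoning a coin of edge $\theta$ and unknown sign, among rules that abandon a fair coin after at most $u$ tosses on average. For $\theta\le1/2$, Theorem 4.2 then gives

$$\lim_{K\to\infty}\frac{B_K(\theta,\delta)}{\sqrt K}=\frac1{\sqrt{2\psi}}\Big(L+\eta\sqrt{\frac{L}{\pi\psi}}+O(1)\Big). \tag{1.3}$$

The closest earlier work is on the survival bandit, posed by Perotto et al. [2019] and studied by Riou et al. [2022]. There the stakes are fixed and there is no shorting. Riou et al. obtain Pareto-optimal ruin probabilities with policies that divide the budget among the arms. When only one arm has an edge, such a division needs a bankroll linear in $K$, even if the short bets are offered as extra arms. With shorting, however, no arm has to be played at a disadvantage. Exploration then costs only the fluctuations of a fair game, and these can be pooled across arms.

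Berry et al. [1974] study a single game with an unknown win probability and unrestricted small stakes. Chandrasekaran and Karp [2014] and Jamieson et al. [2016] count the tosses needed to find a biased coin, with no money at stake. To our knowledge, neither (1.1) nor (1.2) was known.

Section 2 treats one arm. Section 3 describes and analyzes the index rule, and combines it with Kelly-UCB. Section 4 proves (1.2) and (1.3).

## 2 The bankroll for a single-armed bandit

### 2.1 A known probability of winning

If the edge $\theta$ and its direction are known, then betting one chip on the favorable side leads to bankruptcy with probability $e^{-2\eta B}$. This is the classical gambler's ruin formula. No strategy does better, because $e^{-2\eta W_t}$ is a bounded submartingale under any legal stakes. The same holds for $K$ known arms with best edge $\theta$. Thus any dependence of the bankroll on $K$ is a cost of learning.

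### 2.2 An unknown probability of winning

Let $S_n$ be the sum of the first $n$ payoffs of an arm. The *leader bet* is one chip on the sign of $S_n$. At a *tie*, meaning $S_n=0$, a fair coin chooses the side. Let $Y_{n+1}=\pm1$ be the result of the bet. Then $|S_{n+1}|=\big||S_n|+Y_{n+1}\big|$, so the results determine $|S_n|$. By induction we have the discrete Tanaka formula

$$Y_1+\dots+Y_n=|S_n|-2\,\#\{\text{bets lost at ties among the first } n\}. \tag{2.1}$$

Define

$$\Lambda(n,s)=\Lambda_\theta(n,s)=e^{-n\psi}\cosh(\eta s).$$

**Lemma 2.1.** *On an arm of edge $\theta\ge0$, a sequence of $n$ results that leads to $|S_n|=s$ has probability $2^{-n}\Lambda(n,s)$. Consequently*

$$P(Y_{n+1}=1\mid Y_1,\dots,Y_n)=\tfrac12\big(1+\theta\tanh(\eta s)\big)\ge\tfrac12. \tag{2.2}$$

*Proof.* By symmetry, assume the mean is $+\theta$. A payoff sequence with sum $S$ has probability $2^{-n}e^{\eta S-n\psi}$. A sequence of results with $k$ bets at ties comes from $2^k$ payoff sequences, one for each choice of signs of the excursions from zero. Each of them requires specified outcomes of $k$ coin tosses. Their endpoints are distributed symmetrically on $\pm s$, which gives the first claim. The conditional probability in (2.2) is $\Lambda(n+1,s+1)/(2\Lambda(n,s))$. ☐

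**Lemma 2.2.** *If $B$ is even, then $\rho_1(B,\theta)=e^{-\eta B}$, and the leader bet attains this value for every $\theta$.*

*Proof.* By (2.1), we go bankrupt exactly when we complete the $(B/2)$-th excursion that began with a lost bet. On an arm of edge $\theta$, an excursion is completed with probability $1-\theta$, independently of whether its first bet was lost. So the probability $r$ of ever completing one such excursion satisfies $r=\frac{1-\theta}2(1+r)$, and $r=e^{-2\eta}$. The probability of bankruptcy is $r^{B/2}$, which decreases with the edge. The matching lower bound is the case $K=1$ of Theorem 3.1. ☐

## 3 Timid-Greedy algorithm for a multi-armed bandit

### 3.1 Description of the algorithm

Let $N_i$ be the number of pulls of arm $i$ so far, and let $S_i$ be the sum of its payoffs. In this section we write

$$b=B/\sqrt K,\qquad h=b/2,\qquad z=\theta^*b.$$

**Algorithm 1** (Timid-Greedy). In each round:

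1. Choose the arm with the largest index $(|S_i|+h)/(N_i+1)$, taking the lowest label if several are equal.
2. Place the leader bet on that arm.

Greedy play from an optimistic initial estimate is a standard device [Sutton and Barto, 2018]. Here the amount of optimism is set by the bankroll.

### 3.2 Analysis of the algorithm

We begin with lower bounds for all strategies. Let $P_0$ be the law under which all arms are fair.

**Theorem 3.1.** *For all $K,B,\theta$ we have $\rho_K(B,\theta)\ge e^{-\eta B/\sqrt K}$. If shorting is forbidden, then every strategy goes bankrupt with probability at least $e^{-2\eta B/K}$ on some instance that has an arm of mean $+\theta$.*

*Proof.* Consider the $2K$ instances in which one arm has mean $\pm\theta$ and the others are fair. By a change of measure, the average of their bankruptcy probabilities is

$$\mathbb E_0\Big[\frac1K\sum_{i=1}^K\Lambda\big(N_i(\tau),S_i(\tau)\big);\ \tau<\infty\Big]. \tag{3.1}$$

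Since $\cosh\ge1$, Jensen's inequality shows that this is at least $\mathbb E_0e^{-\tau\psi/K}$.

Put $\lambda=\eta/\sqrt K$. The function $x^{-2}\log\cosh x$ decreases on $(0,\infty)$, so $\log\cosh(\lambda w)\ge\psi/K$ whenever $|w|\ge1$. Hence $\exp(-\lambda W_t-t\psi/K)$, stopped at $\tau$, is a bounded $P_0$-submartingale. Its limit is at most $e^{-\tau\psi/K}$, so $\mathbb E_0e^{-\tau\psi/K}\ge e^{-\lambda B}$.

For the second claim, let $P_-$ be the law under which all arms have mean $-\theta$. Without shorting, $W_t+\theta t$ stopped at $\tau$ is a nonnegative supermartingale, so $\theta\,\mathbb E_-\tau\le B$. Wald's identity gives $\mathbb E_-\sum_iS_i(\tau)\ge-B$. Now change the mean of a uniformly chosen arm to $+\theta$. The probability of bankruptcy becomes $\mathbb E_-[K^{-1}\sum_ie^{2\eta S_i(\tau)}]$, which is at least $e^{-2\eta B/K}$ by Jensen's inequality. ☐

**Theorem 3.2.** *For all $K$, $B$ and $p_1,\dots,p_K$, Timid-Greedy satisfies*

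$$P(\tau<\infty)\le\exp(-z+5\sqrt z).$$

The choice of arm depends only on the results of earlier bets. We can therefore specify a law for the game by giving the probability of winning each bet, conditionally on the earlier results. Call a law *favorable* if these probabilities are always at least $1/2$. The true law $P$ is favorable by Lemma 2.1. On $\{\tau<\infty\}$, let $A$ be the smallest index at which any pull was made.

The first lemma says that bankruptcy is unlikely while the chosen indices stay large.

**Lemma 3.1.** *For every favorable law $Q$ and every $a\ge0$,*

$$Q(\tau<\infty,\ A\ge a)\le\exp\big(-ab+4\sqrt{ab}\big).$$

*Proof.* The first pull has index $h$, so we may assume $0<a\le h$. Put $x=h/a\ge1$. Stop the game at $\tau$, or just before the first pull with index below $a$. Every remaining pull is made from a state $(n,s)=(N_i,|S_i|)$ with

$$s\ge a(n+1-x). \tag{3.2}$$

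Fix $\mu>0$ and let $\varepsilon=\min\{\mu,\mu^2/(2a)\}$. Define

$$F_1(n,s)=\varepsilon\big(1+\sqrt{s^2+x}\big)+\Big(\frac{\mu^2}2+\frac{\varepsilon}{2\sqrt x}\Big)(x-n),\qquad F_2(n,s)=\varepsilon\big(1+s+a(x-n)\big).$$

Let $F=F_1$ for $n\le x$ and $F=F_2$ for $n>x$. For $n\le x$ we have $F_1\ge F_2\ge0$, because $\varepsilon a\le\mu^2/2$. For $n>x$, applying (3.2) to the arm's previous pull gives $F_2\ge0$. Thus $F\ge0$ at every state that is reached.

Consider a pull from $(n,s)$ with result $Y$. There are two cases.

- Suppose $n+1\le x$. The function $\phi(s)=\sqrt{s^2+x}$ is even, with $0\le\phi'\le1$ on $[0,\infty)$ and $\phi''\le1/\sqrt x$. So $\phi(|s+Y|)-\phi(s)\le dY+1/(2\sqrt x)$, where $d=\frac12(\phi(s+1)-\phi(s-1))\in[0,1]$. Hence $F$ changes by at most $\varepsilon dY-\mu^2/2$.
- Suppose $n+1>x$. Then $s\ge1$ by (3.2), and $F$ changes by at most $\varepsilon Y-\varepsilon a$. The choice of $\varepsilon$ gives $\varepsilon a\ge(\mu-\varepsilon)^2/2$.

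In both cases, $-\mu W_t+\sum_iF(N_i,|S_i|)$ changes by at most $-\alpha Y-\alpha^2/2$ for some predictable $\alpha\ge0$. Under a favorable law, the conditional mean of $e^{-\alpha Y}$ is at most $\cosh\alpha\le e^{\alpha^2/2}$. So the exponential of this process is a supermartingale. It is at least $1$ at bankruptcy, where $W_\tau=0$. Therefore

$$Q(\tau<\infty,\ A\ge a)\le\exp\big(-\mu B+KF(0,0)\big).$$

Since $x\ge1$ and $a\sqrt x=\sqrt{ab/2}$,

$$F(0,0)\le\frac{\mu^2x}2+\frac52\varepsilon\sqrt x\le\frac{\mu^2xr}2,\qquad r=1+\frac4{\sqrt{ab}}.$$

Taking $\mu=B/(Kxr)$ gives the bound $e^{-ab/r}$. Finally, $1/r\ge1-4/\sqrt{ab}$. ☐

The second lemma measures how unlikely it is that the best arm's index becomes small.

**Lemma 3.2.** *For every $a>0$ there is a favorable law $Q$ such that $P(E)\le e^{-z+ab+1/2}\,Q(E)$ for every event $E\subset\{\tau<\infty,\ A\le a\}$ determined by the results up to time $\tau$.*

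*Proof.* Write $\theta=\theta^*$, so that $z-ab=2h(\theta-a)$. Note that $2a(\theta-a)\le1/2$. If $a\ge\theta$ or $a>h$, we can therefore take $Q=P$.

Otherwise put $x=h/a\ge1$, $a'=\max\{a,\theta/2\}$ and $\theta'=2a'-\theta\in[0,\theta)$. Let $\eta'$ and $\psi'$ correspond to $\theta'$. Fix a best arm. Under $Q$, this arm follows (2.2) with edge $\theta'$ until its index is at most $a$ for the first time, and with edge $\theta$ afterwards. The other arms are unchanged. This law is favorable.

On $E$, all indices are at most $a$ at some time before $\tau$, so the switch has occurred. Let $(n,s)$ be the arm's state at the switch. Then

$$0\le s\le a(n+1-x)\le a'(n+1-x).$$

By Lemma 2.1, the likelihood ratio of $P$ to $Q$ is $\Lambda_\theta(n,s)/\Lambda_{\theta'}(n,s)$. Concavity of $\tanh$ gives $\psi-\psi'\ge(\eta-\eta')a'$, and also $\eta-\eta'\ge\theta-\theta'=2(\theta-a')$. So the logarithm of the ratio is at most

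$$(\eta-\eta')(s-a'n)\le-2a'(\theta-a')(x-1)\le-2a(\theta-a)(x-1)\le-z+ab+\tfrac12.\qquad ☐$$

*Proof of Theorem 3.2.* The claim is trivial for $z\le25$, so assume $z>25$. For $j=1,\dots,\lceil z\rceil$, apply Lemma 3.2 with $a=j/b$, and then Lemma 3.1 with $a=(j-1)/b$. This gives

$$P(\tau<\infty,\ j-1\le Ab\le j)\le e^{-z+3/2+4\sqrt z}.$$

Lemma 3.1 with $Q=P$ gives $P(\tau<\infty,\ Ab\ge z)\le e^{-z+4\sqrt z}$. The total is at most $(z+2)e^{3/2}e^{-z+4\sqrt z}$, and $(z+2)e^{3/2}\le e^{\sqrt z}$ for $z\ge25$. ☐

### 3.3 Recovering the Kelly growth rate

Unit stakes give only linear growth. To get exponential growth, we let a safe strategy finance Kelly-UCB until the table minimum stops mattering. Riou et al. [2022] similarly combine a safe policy with UCB.

Let $H$ be the binary entropy and $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence. Put $q_i=(1+|\theta_i|)/2$, $q^*=\max_iq_i$ and $\hat q_i=(1+|S_i|/N_i)/2$. Kelly-UCB pulls each arm once. In its round $t>K$ it pulls an arm maximizing $\max\{q:N_i\,\mathrm{kl}(\hat q_i,q)\le\log t\}$, a two-sided form of the index of Cappé et al. [2013]. It bets the Krichevsky–Trofimov fraction $S_i/(N_i+1)$. Whenever that fraction is zero, we use $(t+1)^{-2}$ instead.

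Fix a strategy $\Phi$ with unit stakes and an integer $M\ge B$. The combined strategy keeps a reserve and a Kelly account.

1. Put the bankroll in the reserve, and play $\Phi$ until the reserve reaches $M+1$. Move one chip to the Kelly account.
2. Follow the stakes of a simulated Kelly-UCB bettor who starts with wealth $1$ and sees only the Kelly rounds.
3. The $j$-th time that her stake has absolute value below $1$, pause. Run a fresh copy of Timid-Greedy with the reserve $jM$ as its bankroll, until the reserve reaches $(j+1)M+1$. Move one chip to the Kelly account, round her stake up to one chip on the same side, and resume.

**Theorem 3.3.** *Suppose that $\theta^*>0$ and that $\Phi$ goes bankrupt with probability $\rho$. Let $z_M=\theta^*M/\sqrt K$. With probability at least*

$$1-\rho-\sum_{j\ge1}\exp\big(-jz_M+5\sqrt{jz_M}\big), \tag{3.3}$$

*the combined strategy never goes bankrupt and $T^{-1}\log W_T\to\log2-H(q^*)$. If the best arm $i^*$ is unique, then almost surely on this event*

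$$\limsup_{T\to\infty}\frac{\log W_T^*-\log W_T}{\log T}\le\frac12+\sum_{i\ne i^*}\frac{H(q_i)-H(q^*)}{\mathrm{kl}(q_i,q^*)}, \tag{3.4}$$

*where $W^*_T$ is the wealth of a bettor who always makes the exact Kelly bet on arm $i^*$ and faces no minimum.*

The sum in (3.3) tends to zero as $M\to\infty$. The constant in (3.4) is the coefficient of $\log T$ in Ehlert's bound for the game without a minimum. His bound concerns the expectation, whereas (3.4) is pathwise.

*Proof.* Every unit bet wins with probability bounded away from zero, so each reserve phase ends almost surely. By Theorem 3.2, the reserve is never exhausted with probability at least (3.3). Each rounding costs at most the chip that was moved. Hence the Kelly account always holds at least the simulated wealth $\widetilde W$, and all stakes are legal.

We may draw the payoffs in Kelly rounds from a separate i.i.d. array, so that the simulated bettor is defined for all time. The following statements about her hold almost surely.

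First, every arm is pulled infinitely often. Otherwise some arm's index would tend to $1$. But the arm pulled most often up to time $t$ had at least $t/K-1$ observations before its last pull, so its index at that pull was at most $q^*+o(1)$. This is a contradiction.

Thus $\hat q_i\to q_i$, and for any $\epsilon>0$ the largest index eventually exceeds $q^*-\epsilon$. If $q_i<q^*-\epsilon$, then a late pull of arm $i$ requires $N_i\,\mathrm{kl}(\hat q_i,q^*-\epsilon)\le\log t$. Hence

$$\limsup_{T\to\infty}N_i(T)/\log T\le1/\mathrm{kl}(q_i,q^*)\qquad\text{whenever }q_i<q^*. \tag{3.5}$$

On any sequence of $N_i\ge1$ payoffs, the Krichevsky–Trofimov bets multiply wealth by $e^{N_i(\log2-H(\hat q_i))}$ times a factor between $1/(2\sqrt{N_i})$ and $1$ [Willems et al., 1995]. Our bets at ties contribute a total factor between $1/2$ and $2$. So $\widetilde W$ grows at the rate $\log2-H(q^*)>0$. Its fractions are at least $(t+1)^{-2}$ in absolute value, so only finitely many stakes need rounding. There are therefore finitely many reserve rounds, and $W$ grows at the same rate.

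Finally, $e^{N_i(\log2-H(\hat q_i))}$ is at least the factor earned on the same payoffs by the constant fraction $\theta_i$. Write $X_{i,t}$ for the payoff of arm $i$ in round $t$. Then

$$\log W^*_T-\log W_T\le O(1)+\frac12\sum_i\log N_i+\sum_{i\ne i^*}\ \sum_{\substack{\text{Kelly rounds }t\le T\\ \text{on arm }i}}\log\frac{1+\theta_{i^*}X_{i^*,t}}{1+\theta_iX_{i,t}}.$$

For each $i$, the successive terms of the inner sum are i.i.d. with mean $H(q_i)-H(q^*)$. The strong law and (3.5) give (3.4). ☐

## 4 The exact bankroll for many arms

Fix $\theta\in(0,1)$. For a single walk $S_n$, let $P_0$ and $P_\pm$ be the laws under which its steps have means $0$ and $\pm\theta$. Define

$$\beta(u)=\inf\big\{\mathbb E_0\Lambda(\sigma,S_\sigma):\ \mathbb E_0\sigma\le u\big\},$$

where $\sigma$ ranges over randomized stopping times. The quantity being minimized equals $\frac12P_+(\sigma<\infty)+\frac12P_-(\sigma<\infty)$. So $\beta$ is the trade-off between error and expected sample size for a test of power one, in the sense of Robbins and Siegmund [1974].

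For $\ell\ge0$ let

$$\nu(\ell)=\min\{n\ge0:\ \eta|S_n|-n\psi\le-\ell\}.$$

Hoeffding's inequality gives $\mathbb E_0\nu(\ell)<\infty$, and $\Lambda\le e^{-\ell}$ at time $\nu(\ell)$. Hence $\beta(u)\to0$ as $u\to\infty$. Randomization makes $\beta$ convex, and Jensen's inequality gives $e^{-\psi u}\le\beta(u)\le1$. It follows that $\beta$ is continuous and strictly decreasing on $[0,\infty)$.

**Theorem 4.1.** *If $K\to\infty$ and $B/\sqrt K\to b\in(0,\infty)$, then*

$$\rho_K(B,\theta)\to R(b):=\mathbb E\,\beta(b^2/Z^2),$$

*where $Z$ is standard normal. The limit is the same if only unit stakes are allowed. Consequently $B_K(\theta,\delta)/\sqrt K\to R^{-1}(\delta)$ for every $\delta\in(0,1)$.*

Since unit stakes suffice, Theorem 3.3 shows that the limit is also unchanged if we demand Kelly growth in addition to survival.

### 4.1 The optimal index

We use an index in the style of Gittins [1979]. Let

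$$g(s)=\sup_\sigma\frac{\cosh(\eta s)-\mathbb E_0\Lambda(\sigma,s+S_\sigma)}{\mathbb E_0\sigma},\qquad G(n,s)=e^{-n\psi}g(s),$$

where the supremum is over stopping times $\sigma\ge1$ with $\mathbb E_0\sigma<\infty$. The numerator equals

$$\tfrac12e^{\eta s}P_+(\sigma=\infty)+\tfrac12e^{-\eta s}P_-(\sigma=\infty).$$

Therefore $g$ is even and convex, hence nondecreasing in $|s|$, and $\log g$ is $\eta$-Lipschitz. Taking $\sigma=\nu(1)$ gives a constant $g_0>0$ with

$$g_0\Lambda\le G\le\Lambda. \tag{4.1}$$

For $c>0$ define

$$V_c(n,s)=\inf_{\sigma\ge0}\mathbb E_0\big[\Lambda(n+\sigma,s+S_\sigma)+c\sigma\big],\qquad v(c)=V_c(0,0),$$

$$\sigma_c(n,s)=\min\{k\ge0:G(n+k,s+S_k)\le c\},\qquad m_c(n,s)=\mathbb E_0\,\sigma_c(n,s).$$

Since $v(c)=\inf_u(\beta(u)+cu)$, convex duality gives

$$\beta(u)=\sup_{c>0}\,(v(c)-cu). \tag{4.2}$$

**Lemma 4.1.** *The time $\sigma_c$ attains $V_c$, and*

$$V_c(n,s)=\min\Big\{\Lambda(n,s),\ c+\tfrac12V_c(n+1,s+1)+\tfrac12V_c(n+1,s-1)\Big\}. \tag{4.3}$$

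*Moreover $m_c$ is finite, and with $\bar m=\mathbb E_0\nu(2\eta)$,*

$$|m_c(n,s+1)-m_c(n,s-1)|\le\bar m,\qquad |V_c(n,s+1)-V_c(n,s-1)|\le e^{2\eta}c/g_0.$$

*Proof.* We use the following standard fact [Chow et al., 1971, Chapter 4]. Suppose that an adapted, integrable cost sequence is nonnegative and tends to infinity. Then its value satisfies the dynamic programming equation, and it is optimal to stop the first time the cost equals the value. This gives (4.3). By the definition of $g$, we have $V_c(n,s)=\Lambda(n,s)$ exactly when $G(n,s)\le c$. So $\sigma_c$ is optimal.

The Lipschitz property gives $\log G(n+k,s+S_k)\le\log G(n,s)+\eta|S_k|-k\psi$. Hence $G(n,s)\le ce^\ell$ implies $m_c(n,s)\le\mathbb E_0\nu(\ell)$.

Now run two walks with the same steps from $s+1$ and $s-1$. Their values of $G$ stay within a factor $e^{2\eta}$ of each other, and so do their values of $\Lambda$. Once one walk stops, the other needs at most $\bar m$ further steps on average. This proves the first bound. For the second, use the optimal time of either walk for the other one. By (4.1), the walk that is stopped optimally ends with $\Lambda\le c/g_0$. ☐

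### 4.2 Proof of Theorem 4.1

**Lower bound.** Fix any strategy and work under $P_0$. We first show that large stakes cannot delay bankruptcy, an idea that goes back to Freedman [1967].

For an integer $w\ge0$, let $T_w$ be the time at which a simple random walk started from $w$ hits zero. Let $f_t(w)=P(T_w>t)$, and interpolate linearly in $w$. By reflection, $f_t(w+1)-f_t(w)=P_0(S_t\in\{w,w+1\})$ for integers $w\ge0$, so $f_t$ is concave. For $1\le|y|\le w$ it follows that

$$\tfrac12f_t(w+y)+\tfrac12f_t(w-y)\le\tfrac12f_t(w+1)+\tfrac12f_t(w-1)=f_{t+1}(w).$$

Induction on $t$ gives $P_0(\tau>t)\le P(T_B>t)$. In particular $\tau<\infty$ almost surely. Since $T_B/K$ converges in distribution to $b^2/Z^2$,

$$\mathbb E_0\beta(\tau/K)\ge\mathbb E\beta(T_B/K)\to R(b). \tag{4.4}$$

Fix $\epsilon>0$, and choose $U$ with $\beta(U)\le\epsilon$. By (4.2) and compactness, there is a finite set of costs $c$ for which $\max_c(v(c)-cu)\ge\beta(u)-\epsilon$ on $[0,U]$. For each of these costs, Lemma 4.1 gives

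$$\sum_i\Lambda(N_i(t),S_i(t))\ge\sum_iV_c(N_i(t),S_i(t))\ge Kv(c)-ct+M_t,$$

where $M$ is a martingale that starts at zero and has increments bounded by $e^{2\eta}c/g_0$. By Doob's inequality, $\max_{t\le\tau\wedge KU}|M_t|\le\epsilon K$ with probability $1-O(1/K)$. So with probability $1-O(1/K)$,

$$\frac1K\sum_i\Lambda(N_i(\tau),S_i(\tau))\ge\beta(\tau/K)-2\epsilon.$$

This includes the case $\tau>KU$, where the right side is negative. The error terms do not depend on the strategy. Combining with (3.1) and (4.4) gives $\liminf\rho_K\ge R(b)-2\epsilon$.

**Upper bound.** Fix $\epsilon>0$, and draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[1,1+\epsilon]$. In each round, place the leader bet on an arm that maximizes $\xi_iG(N_i,S_i)$.

*Step 1: one arm of edge $\theta$.* Let $\xi$ have the law of the $\xi_i$, and put $u(c)=\mathbb E\,m_{c/\xi}(0,0)$. This function is nonincreasing. It is continuous because $\xi$ has a density. By (4.1), it vanishes for large $c$ and tends to infinity as $c\to0$.

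For an arm of edge $\theta$, let $C=\min_n\xi G(n,S_n)$. The minimum is attained and positive, because $\eta\theta>\psi$ implies $G(n,S_n)\to\infty$. Write $\sigma=\sigma_{c/\xi}(0,0)$. This time is symmetric under a change of sign, so $P(C\le c)=\mathbb E_0\Lambda(\sigma,S_\sigma)$. Since $v$ is nondecreasing and at most $1$, Lemma 4.1 gives

$$P(C\le c)+c\,u(c)\le\mathbb E[\xi\,v(c/\xi)]\le v(c)+\epsilon.$$

By (4.2), $P(C\le c)\le\beta(u(c))+\epsilon$. Given $x>0$, apply this to the largest $c$ with $u(c)=x$ to obtain

$$P(u(C)\ge x)\le\beta(x)+\epsilon. \tag{4.5}$$

*Step 2: the other arms.* Fix $c>0$ and $D\ge0$. Suppose that $K-1$ arms with arbitrary edges receive leader bets in any nonanticipating order, and that arm $i$ is pulled only when $\xi_iG(N_i,S_i)\ge c$. Let $Y_1,Y_2,\dots$ be the results. We claim that, uniformly over the edges and the order,

$$P\big(Y_1+\dots+Y_t\le D-B\text{ for some }t\big)\le P\big(b^2/Z^2\le u(c)\big)+o(1). \tag{4.6}$$

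Fix $u_2>u_1>u(c)$, and choose $c'<c$ with $u(c')<u_1$. By (2.2), the winnings can be coupled to dominate a simple random walk. So the times $t\le Ku_2$ contribute at most $P(b^2/Z^2\le u_2)+o(1)$.

For later times, track the nonnegative quantity $\sum_im_{c'/\xi_i}(N_i,|S_i|)$. By the law of large numbers, it starts below $Ku_1$ with probability $1-o(1)$. A pulled arm has $G>c'/\xi_i$, so its term equals one plus the average of its two possible next values. The $r$-th pull therefore changes the sum by $-1+d_rY_r$, where $d_r$ is predictable and $|d_r|\le\bar m$ by Lemma 4.1. Hence $\sum_{r\le t}d_rY_r\ge t-Ku_1$. For $t\ge Ku_2$ this gives

$$\bar m\sum_{r\le t}Y_r\ \ge\ \Big(1-\frac{u_1}{u_2}\Big)t+\sum_{r\le t}(\bar m-d_r)Y_r.$$

By (2.2), the last sum is a submartingale with increments bounded by $2\bar m$. Azuma's inequality and a union bound show that, with probability $1-o(1)$, the right side is positive at every pull $t\ge Ku_2$. Letting $u_2\downarrow u(c)$ proves (4.6).

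*Step 3: combining.* Take any instance with $\theta^*\ge\theta$, and fix a best arm. The probability in (2.2) increases with the edge, and $|S_n|$ always has the parity of $n$. So we can couple the best arm with an auxiliary arm of edge $\theta$, sharing its $\xi$, such that the best arm's $|S_n|$ is never the smaller one.

Define $C$ from the auxiliary arm, and let $D$ be twice its total number of ties, which is finite almost surely. The best arm's index never falls below $C$. By (2.1), its winnings never fall below $-D$. The law of $(C,D)$ depends on neither $K$ nor the instance.

Condition on $\xi$ and on the entire result sequences of these two arms. Every other arm is pulled only at an index of at least $C$, and bankruptcy requires the total winnings on the other arms to fall to $D-B$. So (4.6) applies with $c=C$. By the reverse Fatou lemma and (4.5), with $Z$ independent of $C$,

$$\limsup_{K\to\infty}\rho_K\le P\big(b^2/Z^2\le u(C)\big)\le R(b)+\epsilon.$$

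This proves the limit. The statement about $B_K$ follows because $\rho_K$ is nonincreasing in $B$, while $R$ is continuous and decreases strictly from $1$ to $0$. ☐

### 4.3 Evaluating the limit

**Theorem 4.2.** *Let $0<\theta\le1/2$, $b>0$ and $\zeta=b\sqrt{2\psi}$. Then*

$$\log R(b)=-\zeta+\eta\sqrt{\frac{\zeta}{\pi\psi}}+O(1),$$

*where the error is bounded by an absolute constant.*

*Proof.* Put $k=\eta\sqrt{2/(\pi\psi)}$. The numbers $k$, $\eta$ and $\psi$ are bounded for $\theta\le1/2$. We first show that

$$\log\beta(u)=-x+k\sqrt x+O(1),\qquad x=\psi u. \tag{4.7}$$

We use two facts about the fair walk. First, $\mathbb E_0|S_n|=\sqrt{2n/\pi}+O(1)$. Second, $|S_n|-\#\{0\le j<n:S_j=0\}$ is a martingale with bounded increments.

For the upper bound, take $\sigma=\nu(\ell)$ and $n=\lceil\ell/\psi\rceil$. Then $\sigma\ge n$. The walk has no zero in $[n,\sigma)$, since it would have stopped there. Hence $\mathbb E_0|S_\sigma|=\mathbb E_0|S_n|$. The overshoot at $\sigma$ is at most $\eta+\psi$, so

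$$\psi\,\mathbb E_0\sigma\le\ell+k\sqrt\ell+C_1$$

for an absolute constant $C_1$. If $\ell=x-k\sqrt x-C_1$ is nonnegative, this gives $\beta(u)\le e^{-\ell}$. If it is negative, the same bound is trivial.

For the lower bound, let $\mathbb E_0\sigma\le u$ and write $\mathbb E_0\Lambda(\sigma,S_\sigma)=e^{-\ell}$, so that $0\le\ell\le x$. Jensen's inequality gives

$$x\ge\ell+\eta\,\mathbb E_0|S_\sigma|-\log2.$$

Suppose $\ell\ge1$, and put $n=\lfloor(\ell-\log\ell)/\psi\rfloor$. On $\{\sigma<n\}$ we have $\Lambda(\sigma,S_\sigma)\ge e^{-n\psi}$, so $P_0(\sigma<n)\le1/\ell$. By optional stopping and the Cauchy–Schwarz inequality,

$$\mathbb E_0|S_\sigma|\ge\mathbb E_0|S_{\sigma\wedge n}|\ge\mathbb E_0|S_n|-\sqrt{n/\ell}.$$

Thus $x-\ell\ge k\sqrt\ell-O(1)$, which also holds trivially when $\ell<1$. If $x-\ell<k\sqrt x$, then $\sqrt x-\sqrt\ell\le(x-\ell)/\sqrt x<k$. So in all cases $x-\ell\ge k\sqrt x-O(1)$. This proves (4.7).

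Now put $k'=k/\sqrt2$. By (4.7), $R(b)$ is within constant factors of

$$\int_0^\infty\exp\Big(-\frac{y^2}2-\frac{\zeta^2}{2y^2}+\frac{k'\zeta}y\Big)dy=e^{-\zeta+k'\sqrt\zeta}\int_0^\infty\exp\Big(-\frac{w^2}2+k'\Big(\frac\zeta y-\sqrt\zeta\Big)\Big)dy,$$

where $w=y-\zeta/y$. Since $\sqrt\zeta$ lies between $y$ and $\zeta/y$, we have $|\zeta/y-\sqrt\zeta|\le|w|$. Also $dy/dw\le1$ everywhere, and $dy/dw\ge1/2$ for $w\ge0$. So the last integral lies between two positive absolute constants. ☐

Solving $R(b)=\delta$ gives (1.3). If we let $K\to\infty$ and then $\theta\to0$ with $z=\theta b$ fixed, the logarithm of the minimax probability of bankruptcy becomes

$$-z+\sqrt{2z/\pi}+O(1).$$

Hence Theorem 3.2 has the best possible form. No strategy, even one that is told $\theta^*$, satisfies it with the constant $5$ replaced by a number below $\sqrt{2/\pi}$.

We have not optimized the constant $5$. We also have no closed form for $\beta$, which is determined by the one-arm stopping problem of Section 4.1. The strategy of Theorem 4.1 uses the guaranteed edge $\theta$, whereas Timid-Greedy uses only $B$ and $K$.
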